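# The Price of Withholding Layers: Optimal Rates for Federated Learning under a Layer Disclosure Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy-friendly federated methods such as FedP3 let each client upload only a few layers of the model during the whole of training. We determine the accuracy that this restriction permits. Suppose that each of $n$ heterogeneous clients ever discloses at most $v$ layers of a deep model. For nonconvex objectives with bounded gradients and a mean-square smoothness condition, the smallest achievable gradient norm is, up to logarithms,
$$n^{-\frac{2^v-1}{3\cdot 2^v-2}}.$$
Thus one, two and three layers give $n^{-1/4}$, $n^{-3/10}$ and $n^{-7/22}$. A simple algorithm attains this rate with layer assignments drawn before training. The matching dimension-free lower bound allows adaptive assignments, local training, and any finite number of rounds.

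## 1 Introduction

In federated learning (FL), a server and $n$ clients solve
$$\min_{w\in\mathbb R^d} f(w):=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$
where $f_i$ is private to client $i$ and $w$ consists of $L$ layers. Yi et al. (2024) proposed FedP3, in which client $i$ is assigned a set $L_i$ of layers and never uploads the others. This is what makes their method privacy-friendly.

Their convergence theorem concerns a different procedure, which redraws the uploaded layers in every round. Under that procedure every client eventually discloses every layer. Later analysis of fixed assignments assumes that the masked gradients are aligned with the true gradient (Dabaja & El-Azouzi, 2026). This leaves open the question behind the design: *how well can (1) be solved if the withheld layers stay withheld?*

We show that the error has a floor that no amount of communication removes, and we identify its exponent:
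$$\alpha_v:=\Big(3+\frac1{2^v-1}\Big)^{-1}=\frac{2^v-1}{3\cdot2^v-2}.$$

| Layers disclosed per client | 1 | 2 | 3 | 4 | $v$ |
|---|---|---|---|---|---|
| Optimal gradient norm | $n^{-1/4}$ | $n^{-3/10}$ | $n^{-7/22}$ | $n^{-15/46}$ | $n^{-\alpha_v}$ |

At a fixed point, one random layer per client estimates $\nabla f$ to accuracy $\sqrt{L/n}$. Treating clients as independent samples would suggest the nonconvex rate $n^{-1/3}$ (Arjevani et al., 2023). The true rate is polynomially worse than both, for every fixed $v$.

The cause is feedback. Once the model has been trained on a client, fresh clients no longer represent that client, but its loss is still part of (1). The server must therefore spend second layers to measure the clients it has used, then third layers to measure those it has used twice, and so on. The clients that run out of budget cannot be measured at all.

Our contributions are:

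- **Optimal Algorithm:** A stratified variance-reduced method attains $O((vL/n)^{\alpha_v})$ without any alignment assumption.
- **Matching Lower Bound:** When $L\ge Cv^2$, no protocol improves the exponent, however many rounds it uses.
- **Value of a Layer:** Each additional layer strictly improves the exponent and roughly halves its distance to $1/3$.

## 2 Approach

For a vector $g$, let $[g]_l$ be $g$ with all layers except $l$ set to zero.

**Algorithmic overview.** Algorithm 1 groups clients by the number of times they have been contacted. A client retires after $v$ contacts.

> **Algorithm 1** (Stratified layer sampling)
>
> **Input:** an integer $k\ge1$. Set $w^0=0$ and $\rho_j=k^{-(2^j-1)/(2^v-1)}$ for $0\le j\le v$.
>
> For $t=0,\dots,k^2-1$:
> 1. If $k\mid t$, set $b_t=vLk^2$, $g=0$ and $\delta_i^t=\nabla f_i(w^t)$. Otherwise set $b_t=vLk$, $g=g^{t-1}$ and $\delta_i^t=\nabla f_i(w^t)-\nabla f_i(w^{t-1})$.
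> 2. Independently contact each client $i$ that has $j<v$ earlier contacts, with probability $p_i=\rho_jb_t/n$.
> 3. Each contacted client uploads $[\delta_i^t]_{l_i}$ for a uniformly random layer $l_i$.
> 4. Set $g^t=g+\frac1n\sum_{i\text{ contacted}}\frac{L}{p_i}[\delta_i^t]_{l_i}$ and $w^{t+1}=w^t-\frac1k\frac{g^t}{\|g^t\|}$, with $0/0=0$.
>
> **Output:** a uniformly random iterate among $w^0,\dots,w^{k^2-1}$.

**Local update.** A contacted client computes one layer of at most two gradients. The contacts do not depend on the data, so the sets $L_i$ can be drawn before training, as in FedP3.

**Layer-wise aggregation.** The estimator is that of SPIDER (Fang et al., 2018), sampled by stratum. A stratum holding a fraction $\rho_j$ of the clients needs a number of samples proportional to $\rho_j^2$. Those samples form the next stratum, which gives the recursion $\rho_{j+1}=\rho_1\rho_j^2$.

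## 3 Theoretical Analysis

**Definition 1** ($v$-layer protocol). The server adaptively makes queries $(i,l,w)$, receives $[\nabla f_i(w)]_l$, and finally outputs $\hat w$. It may be randomized. The set $L_i$ of layers ever queried at client $i$ must satisfy $|L_i|\le v$. The number of queries is bounded by an arbitrary finite $Q$, which may depend on $n,L,v$ but not on the dimension.

**Assumption 1** (Bounded gradient and gap). For all $i$ and $w$, $\|\nabla f_i(w)\|\le1$. Also $f(0)-\inf f\le1$.

**Assumption 2** (Cohort smoothness). For all $w,w'$ and all $S\subseteq[n]$ with $|S|\ge n^{2/3}$,
$$\frac1{|S|}\sum_{i\in S}\|\nabla f_i(w)-\nabla f_i(w')\|^2\le\|w-w'\|^2 .$$

Assumption 2 follows from smoothness of every $f_i$, which Yi et al. assume. Its case $S=[n]$ is the usual mean-square smoothness. Replacing the three ones by other fixed constants changes only constant factors.

**Definition 2** (Error floor). $\mathcal E_v(n,L)$ is the infimum over $v$-layer protocols of the supremum of $\mathbb E\|\nabla f(\hat w)\|$ over all dimensions and all instances satisfying Assumptions 1 and 2.

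**Theorem 1** (Upper bound). *For $n\ge2vL$, Algorithm 1 with $k=\lfloor(n/2vL)^{\alpha_v}\rfloor$ is a $v$-layer protocol and satisfies*
$$\mathbb E\|\nabla f(\hat w)\|\le20\,(2vL/n)^{\alpha_v}.$$

**Theorem 2** (Lower bound). *There is an absolute constant $C$, and for each $v\ge1$ a constant $C_v$, such that for all $L\ge Cv^2$ and $n\ge C_v$,*
$$\mathcal E_v(n,L)\ge n^{-\alpha_v}(\log n)^{-C_v}.$$

Hence $\mathcal E_v(n,L)=\tilde\Theta(n^{-\alpha_v})$ for fixed $v$ and $L\ge Cv^2$. Equivalently, accuracy $\epsilon$ takes $\tilde\Theta(\epsilon^{-3-1/(2^v-1)})$ clients. Theorem 1 also shows that $v=\lceil\log_2\log_2n\rceil+1$ gives the rate $O((vL/n)^{1/3})$.

Theorem 2 covers local training. In the hard instance, every client's objective is either known to the server or a sum of single-layer terms. So if a client trains all layers, with or without pruning masks, its uploaded layers can be simulated by finitely many queries.

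The lower bound has three limitations.

- Its dimension is enormous and grows with $Q$.
- It does not capture the dependence on $L$.
- Its clients satisfy Assumption 2 but are not individually $1$-smooth.

For $v=1$, the proof of Theorem 1 uses only $S=[n]$. The exponent $1/4$ is therefore also optimal under ordinary mean-square smoothness.

The construction is in Appendix B and the proofs are in Appendix C.

## 4 Conclusion

Withholding layers permanently has a statistical cost, and we have determined its exponent for every disclosure budget. The optimal server spends a client's later layers on correcting for its earlier use of that client. The optimal dependence on $L$, and a matching lower bound for individually smooth clients, remain open.

## A Extended Related Work

### A.1 Partial Layer Training

Permutation compressors (Szlendak et al., 2022), on which the theory of Yi et al. rests, limit disclosure per round only. Dabaja & El-Azouzi (2026) analyze fixed masks under an alignment assumption. Yoon et al. (2025) give each client its own block and seek an equilibrium instead of a solution of (1). Shulgin & Richtárik (2023) exhibit an irreducible bias for a specific submodel method. None of these works bounds all protocols.

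### A.2 Lower Bounds

Arjevani et al. (2023) bound the number of oracle calls, which is unrestricted here. Foster et al. (2019) allow unlimited reuse of samples for convex population objectives. In a population objective the used samples carry no weight, so the feedback that determines $\alpha_v$ is absent. The closest phenomenon we know is that one-pass SGD can perform badly on its own training sample (Koren et al., 2022).

### A.3 Origins of the Techniques

That accurate estimates must correlate with their samples is the fingerprinting principle (Bun et al., 2014; Attias et al., 2024). Disabling identified samples stage by stage comes from Hardt & Ullman (2014) and Steinke & Ullman (2015). We use random rotations as in Carmon et al. (2020). A valley running against a background slope goes back to Hirsch et al. (1989) and Vavasis (1993). Our valley has hyperbolic geometry, which Hamilton & Moitra (2021) used for other lower bounds. Testing a quadratic form on a tensor power is standard in quantum information. The recursion for $\rho_j$ is familiar from balanced allocations (Azar et al., 1999).

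## B Extended Theoretical Analysis

### B.1 Overview and Parameters

The hard instance has levels $0,\dots,v$. Reaching stationarity at level $j<v$ leaves the fingerprints of about $n\rho_{j+1}$ clients in the model. A client's terms at level $j+1$ vanish except at points carrying its fingerprint. To see these terms, the server must open one of that client's layers at every level up to $j+1$. Level $v$ is therefore never seen, and it exerts a force of unknown sign.

Fix $v$ and let $n$ be large. The letters $c,C$ denote positive absolute constants. The notations $O$, $o$ and $\gtrsim$ may depend on $v$, and $\tilde O$ also hides powers of $\log n$. Put
$$M=n^{\alpha_v},\quad\Lambda=\log M,\quad\rho_j=M^{-\frac{2^j-1}{2^v-1}},\quad M_j=\rho_jM,\quad T=\lceil M\rceil,\quad R=\lceil\sqrt M\rceil .$$
Then $M^3\le n\le M^4$ and $\rho_v=1/M$. For $j<v$,
$$M_j\ge\sqrt M,\qquad TM_j^2\ge n\rho_{j+1}.\tag{2}$$
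We also set
$$\eta=M^{-10},\quad m=\lceil M^{30}\rceil,\quad a_r=M^{-50r},\quad\theta_k=M^{-5-20k},\quad\iota=e^{-M^2},$$
$$H_j=R\lceil M\Lambda^{2(v-j)}/R\rceil,\qquad\Gamma=H_0\Lambda^3 .$$

Each level $j<v$ consists of $B=\lceil16v/c_0\rceil$ layers, called *chains*, where $c_0$ is the absolute constant of Lemma 8. Level $v$ is a single layer $\star$. All other layers are unused.

A *path* $p$ is a sequence of layers from consecutive increasing levels that starts at a chain. Deleting its last layer gives $p^-$. The clients in $I=[\lfloor n/2\rfloor]$ hold secrets, and sums over $i$ in Appendices B and C.2 run over $I$.

### B.2 Hints and Fingerprints

Fix a chain $l$ of level $j$ and write $H=H_j$. Its *state* is $x=(x_1,\dots,x_T)$ with $x_r\in\mathbb R^{D_r}$. The dimensions are chosen in Lemma 4. Define
$$\xi_r=\frac{x_r}{a_r},\qquad z(\xi)=\frac{\xi}{\sqrt{1+\|\xi\|^2}},\qquad z_r=z(\xi_r).$$
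Define unit vectors by $\psi_1=1$ and
$$Y_r=\tfrac1{\sqrt2}\big(\psi_r,\ z_r,\ (1+\|\xi_r\|^2)^{-1/2}\big),\qquad\psi_{r+1}=\psi_r^{\otimes m}\otimes Y_r^{\otimes m}.$$
Thus $\psi_r$ is a publicly known function of $x_1,\dots,x_{r-1}$.

For each $r$, take linear isometries $U_r$ and $N_{i,p,r}$ from the space of $\psi_r$ into $\mathbb R^{D_r}$, with mutually orthogonal ranges. Here $i\in I$, and $p$ ranges over the paths starting at $l$. Rotate them by a common Haar-random orthogonal matrix, independently for each $(l,r)$. Write $N_{i,r}=N_{i,(l),r}$. The *true score* and the *fingerprints* are
$$\sigma_r^*=\langle U_r\psi_r,z_r\rangle,\qquad\nu_{i,p,r}=\langle N_{i,p,r}\psi_r,z_r\rangle .$$

Client $i$ has the *hint* and *score*
$$X_{i,r}=(U_r+M_jN_{i,r})G_{i,r},\qquad\sigma_{i,r}=\langle X_{i,r}\psi_r,z_r\rangle ,$$
where the orthogonal projectors $G_{i,r}$ are defined recursively, starting from $G_{i,1}=1$.

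Write $\sigma_{i,r}=\langle Y_r,AY_r\rangle$, where $A$ is symmetric with off-diagonal blocks $X_{i,r},X_{i,r}^\top$ and zeros elsewhere. Let $\bar A$ be the average of the $m$ operators that apply $A$ to one factor of $Y_r^{\otimes m}$. Let $\Pi$ be the spectral projector of $\bar A$ onto $[\frac12-\eta,\frac12+\eta]$. Set $G_{i,r+1}=G_{i,r}^{\otimes m}\otimes\Pi$.

Diagonalizing $A$ shows that $\|\Pi Y_r^{\otimes m}\|^2$ is the probability that an average of $m$ i.i.d. variables in $[-2M,2M]$ with mean $\sigma_{i,r}$ lies in that interval. Put $g_{i,r}=\|G_{i,r}\psi_r\|^2$. Hoeffding's inequality gives
$$g_{i,r+1}\le g_{i,r}^m,\qquad
\begin{cases}g_{i,r+1}\ge g_{i,r}^m-e^{-M^7}&\text{if }|\sigma_{i,r}-\frac12|\le\eta/2,\\ g_{i,r+1}\le e^{-M^7}&\text{if }|\sigma_{i,r}-\frac12|\ge2\eta.\end{cases}\tag{3}$$
So a client whose score once departs from $\frac12$ gives no further hints at that state.

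Let $\operatorname{sat}$ be smooth and nondecreasing, with $\operatorname{sat}(p)\le p$, equal to $p$ on $[0,\frac14]$ and constant on $[\frac12,\infty)$. For a *clock* $t\in\mathbb R$, put $\omega_t^2=e^{-2t}+e^{-2H}$ and $\varepsilon_t=\min(\omega_t,1)$. Define
$$\Delta_{i,r}=a_r(\sigma_{i,r}-\tfrac12),\qquad P_i(x)=\sum_r\Delta_{i,r}^2+\sum_r(\|x_r\|-a_r)_+^2,$$
$$h_i(t,x)=\log\big(1+\operatorname{sat}(P_i(x))/\omega_t^2\big)\in[0,2H].$$

### B.3 Embedding the State

The function $h_i$ varies on the scale $\varepsilon_t$, so we embed $x$ with magnification $1/\varepsilon_t$. Let
$$\Phi_k(x)=\bigotimes_a(\cos x^{(a)},\sin x^{(a)})^{\otimes\lceil e^{2k}\rceil},$$
where $x^{(a)}$ runs over the scalar coordinates of $x$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Set
$$E(t,x)=\Big(x,\ \big(\varphi(\min(t,H)-k)\,\Phi_k(x)\big)_{k=3}^H\Big).$$
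This map is smooth, and $E(t,x)=(x,0)$ for $t\le2$.

**Lemma 1.** *There is an absolute $q_0\in(0,\frac1{20})$ with the following property. Let $q(t,u)=\min_x\|u-E(t,x)\|^2$. On $\Omega=\{q<5q_0\}$ the minimizer $\pi(t,u)$ is unique and smooth, and*
$$\|D\pi\|,\|D^2\pi\|\le C\varepsilon_t,\qquad\|Dq\|\le C\sqrt q,\qquad\|D^2q\|\le C.$$
*For all scalars $A_1,A_3$ and vectors $A_2$,*
$$\|\nabla(A_1t+\langle A_2,\pi\rangle+A_3q)\|\ge c\,(|A_1|+\varepsilon_t\|A_2\|).\tag{4}$$

*Proof.* Put $m_k=\lceil e^{2k}\rceil$. We have $\langle\Phi_k(x),\Phi_k(x+e)\rangle=\prod_a\cos^{m_k}e^{(a)}$, which is at most $e^{-m_k\|e\|^2/2}$ for $\|e\|\le1$. This kernel is the characteristic function of a Rademacher sum. The moments of that sum give $\|D^p\Phi_k[e,\dots,e]\|^2\le15(m_k\|e\|^2)^p$ for $p\le3$.

Fix $t_0$ and let $\tilde E(t,X)=E(t,\varepsilon_{t_0}X)$ for $|t-t_0|\le1$. Its derivatives of orders one to three are bounded by $C$. Also
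$$\|\tilde E(t,X)-\tilde E(t,X')\|\ge c\min(1,\|X-X'\|).$$
To see this, use the first component of $E$ if $t\le3$ or $\|x-x'\|\ge1$. Otherwise use a component with $\varphi=1$.

Consequently, all $X$ with $\|u-\tilde E(t,X)\|^2<5q_0$ lie in a ball of radius $C\sqrt{q_0}$. For small $q_0$, the Hessian $\mathcal H$ of $\frac12\|u-\tilde E(t,X)\|^2$ in $X$ satisfies $c\preceq\mathcal H\preceq C$ on that ball. This gives uniqueness, and the implicit function theorem gives the derivative bounds.

Finally, at $t=t_0$ we have $\nabla_u\langle A_2,\pi\rangle=\varepsilon_tD_X\tilde E\,\mathcal H^{-1}A_2$, which is orthogonal to $\nabla_uq=2(u-E)$. So the $u$-gradient in (4) controls $\varepsilon_t\|A_2\|+|A_3|\sqrt q$. The $t$-derivative then controls $|A_1|$. ∎

Fix two smooth monotone $[0,1]$-valued functions of $q$, extended by constants outside $\Omega$:

- $\chi$ equals $1$ for $q\le2q_0$ and $0$ for $q\ge3q_0$.
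- $\operatorname{wall}$ has derivative at least $c$ on $[2q_0,3q_0]$ and equals $1$ for $q\ge4q_0$.

We write $\chi(t,u)$ for $\chi(q(t,u))$.

### B.4 The Client Objectives

A chain has parameters $(t,u,Ry,Rs)$, and layer $\star$ has parameters $(Ry,s)$. Here $s$ is a scalar. The vector $y$, called the *ledger*, holds copies of the features defined next. Gradients and norms in the assumptions refer to these parameters, including the factors $R$.

**Features.** Let $x\mapsto\bar x$ be a radial map with bounded first and second derivatives. It is the identity on the unit ball and satisfies $1\le\|\bar x\|\le2$ outside it. By saturation, $h_i(t,\bar x)=h_i(t,x)$. The *record* of chain $l$ is
$$\Theta_l^{\rm rec}=\chi(t,u)\operatorname{ramp}(t/H)\,E\big(H/4,\overline{\pi(t,u)}\big),$$
where $\operatorname{ramp}$ rises smoothly from $0$ to $1$ on $[\frac12,\frac34]$.

For $4\le k\le K:=H/R$, put $t_k=(k-3)R$. Take $[0,1]$-valued bumps $\phi_k$ supported in $(k-1,k+1)$, with $\sum_k\phi_k\le1$ and equality on $[4,\infty)$. Take $[0,1]$-valued bumps $\tilde\phi_k$ supported in $(k-2,k+2)$ and equal to $1$ on the support of $\phi_k$. For $k=K$ both supports extend to $+\infty$. The first two derivatives of all these bumps are bounded by $C$. The *checkpoints* of chain $l$ are
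$$\Theta_l^k=\chi(t,u)\,\tilde\phi_k(t/R)\,E\big(t_k,\overline{\pi(t,u)}\big).$$

The ledger of layer $l$ has a block $y_{l'}$ with target $\Theta^{\rm rec}_{l'}$ for every chain $l'$ of lower level. If $l$ is a chain, it also has blocks $y_k$ with targets $\Theta_l^k$. Let $\Theta_l$ be the concatenation of these targets.

**Triggers.** At level $0$ put $\tau_{i,l}=1$. For a layer $l$ of level $k\ge1$ and a chain $l'$ of lower level, put
$$d_{i,l,l'}(x)=1-\exp\Big(-\sum_{p:\,l'\to l}\ \sum_r\zeta\Big(\frac{\nu_{i,p^-,r}(x)+\nu_{i,p,r}(x)/\eta}{\theta_{k-1}}\Big)\Big).\tag{5}$$
Here $\zeta:\mathbb R\to[0,1]$ is smooth, vanishes on $[-\frac12,\frac12]$, and equals $1$ outside $(-1,1)$. With $H,\chi,\pi$ referring to the chain $l'$, define
$$\varpi(y)=M^{-10(1-\chi(H/4,y))}-M^{-10},\qquad\tau_{i,l}=\sum_{l'}\varpi(y_{l'})\,d_{i,l,l'}\big(\pi(H/4,y_{l'})\big).$$

**Private terms.** Let $\operatorname{clip}$ be odd, bounded by $30R$, and equal to the identity on $[-20R,20R]$, with $0\le\operatorname{clip}'\le1$ and $|\operatorname{clip}''|\le C/R$. For a chain define
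$$W_i=\sum_k\phi_k(t/R)\,\chi(t_k,y_k)\,h_i\big(t_k,\pi(t_k,y_k)\big),$$
$$F_i=2H+W_i+\chi(t,u)\operatorname{clip}\big(h_i(t,\pi(t,u))-W_i\big)\in[2H,4H].$$
The checkpoints carry most of the range of $h_i$, which keeps the gradient of $F_i$ small.

Let $\gamma(s)=1/(1+e^s)$, and let $\beta$ be an independent uniform sign. Client $i\in I$ holds the sum, over the layers, of the single-layer terms
$$\frac{\Lambda}{\rho_j}\,\gamma(s)\,\tau_{i,l}\,F_i\quad(l\text{ a chain of level }j),\qquad\qquad\beta M\tau_{i,\star}\tanh s\quad(l=\star).$$

**Public terms.** Put $b(t)=\log(e^{-t}+e^t)$ and $b_0(t)=t+\log\omega_t^2$, so that $0\le b-b_0\le2H$. Let $\kappa$ be the absolute constant of Lemma 8. The public function is the sum of the following terms.

- For each chain: $b-\chi\,(b-b_0)+\Gamma\operatorname{wall}(q)+\kappa\sqrt{1+\|u\|^2}$.
- For each chain: $8H\log(1+e^s)+H\log(1+e^{-s})$.
- For each ledger: $\Gamma\sqrt{1+\|y-\Theta_l\|^2}$.
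- For layer $\star$: $\log\cosh s$.

Each client outside $I$ holds the public function multiplied by $n/(n-|I|)$. Thus $f$ is the public function plus $\frac1n\sum_{i\in I}f_i$.

## C Missing Proofs

### C.1 Proof of Theorem 1

Each client is contacted at most $v$ times. By the choice of $k$,
$$\sum_tb_t\le2vLk^3\le\rho_1n,$$
so all $p_i\le1$. A client with $j$ contacts is ever contacted again with probability at most $\rho_1\rho_j$. By induction, it reaches $j$ contacts with probability at most $\rho_j$. The set $S_j^t$ of clients with $j$ contacts before step $t$ therefore satisfies $\mathbb E|S_j^t|\le\rho_jn$.

Given the past, the increment in line 4 has mean $\frac1n\sum_{i\notin S_v^t}\delta_i^t$. Its variance is at most
$$\frac L{nb_t}\sum_{j<v}\frac1{\rho_j}\sum_{i\in S_j^t}\|\delta_i^t\|^2 .$$
If $k\mid t$, the expectation of this bound is at most $vL/b_t=k^{-2}$. Otherwise, Assumption 2, applied to a superset of $S_j^t$ if necessary, bounds the inner sum by $(|S_j^t|+2n^{2/3})k^{-2}$. Since $\rho_jn\ge n/k\ge n^{2/3}$, the expectation is then at most $3k^{-3}$. So the martingale noise accumulated since the last multiple of $k$ has second moment at most $4k^{-2}$.

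For a retired client, the omitted vectors $\delta_i^t$ since the last multiple of $k$ telescope to a vector of norm at most $2$. Their total contribution has expected norm at most $2\rho_v=2/k$. Hence $\mathbb E\|g^t-\nabla f(w^t)\|\le4/k$.

Since $f$ is $1$-smooth,
$$f(w^{t+1})\le f(w^t)-\tfrac1k\|\nabla f(w^t)\|+\tfrac2k\|g^t-\nabla f(w^t)\|+\tfrac1{2k^2}.$$
Summing over $k^2$ steps gives $\mathbb E\|\nabla f(\hat w)\|\le10/k\le20(2vL/n)^{\alpha_v}$. ∎

### C.2 Proof of Theorem 2

We first check the assumptions. All gradients are locally Lipschitz, so it suffices to bound second derivatives almost everywhere.

**Lemma 2.** *Fix a chain of level $j$ and probability weights $\mu_i\le M_j^{-2}$. For all $x$ and $e$,*
$$\|\nabla P_i\|\le CM_j\sqrt{P_i},\qquad\sum_i\mu_i\frac{\langle\nabla P_i,e\rangle^2}{P_i}\le C\|e\|^2,\qquad\sum_i\mu_i\|\nabla^2P_i\,e\|^2\le CM_j^2\|e\|^2 .$$

*Proof.* The vector $\psi_{r+1}$ is a tensor product of $2m$ unit vectors. Induction therefore gives, for $p=1,2$,
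$$\|D^p\psi_{r+1}\|\le(Cm/a_r)^p\le(M^{-19}/a_{r+1})^p .$$
It follows that
$$D\Delta_{i,r}[e]=\langle X_{i,r}\psi_r,Dz(\xi_r)e_r\rangle+O(M^{-18}\|e\|),\tag{6}$$
$$a_rD^2\Delta_{i,r}[e,e']=\langle X_{i,r}\psi_r,D^2z(\xi_r)[e_r,e'_r]\rangle+O(M^{-18}\|e\|\|e'\|).$$
By orthogonality of the ranges, every vector $y$ satisfies
$$\sum_i\mu_i\langle X_{i,r}\psi_r,y\rangle^2\le2\|y\|^2+2M_j^2\sum_i\mu_i\|N_{i,r}^\top y\|^2\le4\|y\|^2 .$$
For $\Delta_i=(\Delta_{i,r})_r$ we obtain
$$\|D\Delta_i\|\le CM_j,\qquad\sum_i\mu_i\|D\Delta_i[e]\|^2\le C\|e\|^2,\qquad\sum_i\mu_i\sigma_{i,r}^2\le4.$$

The second sum in $P_i$ is a squared distance to a convex set. Its gradient has norm at most $2\sqrt{P_i}$ and its Hessian has norm at most $2$. The first two claims follow.

For the third, the remaining Hessian is $2D\Delta_i^\top D\Delta_i+2\sum_r\Delta_{i,r}D^2\Delta_{i,r}$. The first term is covered by the bounds above. The second is block diagonal up to $O(M^{-16})$, and its block $r$ has norm at most $CM_j|\sigma_{i,r}-\frac12|$. Averaging the squares finishes the proof. ∎

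**Lemma 3.** *After all $f_i$ are divided by a common deterministic factor $\tilde O(M)$, Assumptions 1 and 2 hold.*

*Proof.* Take root mean squares (rms) over any set of at least $M^2$ clients of $I$. This suffices because $M^2\le n^{2/3}$, so a cohort's intersection with $I$ can be enlarged if necessary.

As a function of $(t,P_i)$, the function $h_i$ has first and second $t$-derivatives bounded by $C$. It also satisfies
$$|\partial_Ph|,\ |\partial_t\partial_Ph|\le\frac C{\varepsilon_t^2+P},\qquad|\partial_P^2h|\le\frac C{(\varepsilon_t^2+P)^2}.$$
By Lemmas 1 and 2, $h_i(t,\pi(t,u))$ has gradient $O(M_j)$. Along any unit direction, its rms derivative is $O(1)$ and its rms Hessian-vector product is $O(M_j)$.

In the parameters $(t,Ry)$, the function $W_i$ has gradient $O(H/R)=\tilde O(R)$ and rms Hessian-vector product $O(H/R^2)$. By (2), $R=O(M_j)$. The chain rule now bounds both quantities for $F_i$ by $\tilde O(M_j)$. In particular, the term containing $\operatorname{clip}''$ has rms size $\tilde O(R^{-1}\cdot M_j\cdot R)$.

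The first two derivatives of $d_{i,l,l'}$ are at most $e^{O(M\Lambda)}$. Those of $\pi(H/4,\cdot)$ are at most $Ce^{-M\Lambda^2/4}$. Therefore
$$\tau_{i,l}=O(1),\qquad\|\nabla_y\tau_{i,l}\|=O\big(\Lambda(\tau_{i,l}+M^{-10})\big),\qquad\|\nabla_y^2\tau_{i,l}\|=O(\Lambda^2).\tag{7}$$
Each derivative of $\gamma\tau$ in the parameters $(Ry,Rs)$ gains a factor $1/R$. So a private chain term has gradient and rms Hessian-vector product $\tilde O((M_j+H/R)/\rho_j)=\tilde O(M)$. The same bound holds directly for the public terms and for layer $\star$.

Every term is at least $-\tilde O(M)$. At $w=0$ all triggers above level $0$ vanish, because the origin is at distance at least $1$ from the image of $E(t,\cdot)$ when $t\ge3$. Hence $f(0)=\tilde O(M)$. ∎

From now on we work with the undivided functions. Given the sets $L_i$, call a path $p$ *open* for client $i$ if $L_i$ contains all layers of $p$, together with some layer of each level below the start of $p$. Prefixes of open paths are open. No path ending at $\star$ is open, since that would require $v+1$ layers.

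The *revealed data* consist of the maps $X_{i,r}$ of a chain $l$ when $(l)$ is open for $i$, and the maps $\eta N_{i,p^-,r}+N_{i,p,r}$ for longer open paths $p$. For each $(l,r)$, let $\mathcal K_r$ be the span of their ranges. Let $\mathcal S_r$ be the span of the ranges of all the isometries.

A state is *generic* if, for every $r$, the projection of $z_r$ onto $\mathcal S_r\ominus\mathcal K_r$ has norm at most $\iota$. At a generic state,
$$\|N_{i,p,r}^\top z_r\|\le\iota\quad\text{whenever $p$ is not open for $i$.}\tag{8}$$

**Lemma 4** (Hiding). *For every $Q$, the dimensions $D_r$ can be chosen so that the following holds for any $v$-layer protocol with at most $Q$ queries. There is a random point $\hat w'$, independent of $\beta$, such that with probability at least $3/4$:*

- *$\hat w=\hat w'$;*
- *for every chain, the states $\pi(t,u)$ and $\pi(H/4,\Theta^{\rm rec})$ at $\hat w$ are generic whenever they are defined.*

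*Proof.* Consider an ideal run. It answers a query $(i,l,w)$ by adding $l$ to $L_i$ and deleting from (5) all summands whose paths are not open. If $(l)$ is not open, or if $l=\star$, the private term then vanishes. Otherwise it is determined by the revealed data. So the ideal output $\hat w'$ is independent of $\beta$.

Fix the protocol's seed, a family of sets $(L_i)$, and the index of a query or of the output. Let $w$ be that point of the ideal run if the disclosed sets at that time equal $(L_i)$, and let $w=0$ otherwise. The disclosed sets only grow, so $w$ is a function of the data revealed under $(L_i)$.

Fix $(l,r)$, let $O$ be its rotation, and condition on all other rotations. Then $\mathcal K_r=O\mathcal K^0$ and $\mathcal S_r=O\mathcal S^0$ for fixed subspaces $\mathcal K^0\subseteq\mathcal S^0$. The revealed data depend on $O$ only through its restriction to $\mathcal K^0$. This includes the later hints of client $i$, which depend on $O$ only through $X_{i,r}$.

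Given that restriction, $O$ is uniformly distributed on the orthogonal complement. For any state computed from $w$, the expected squared projection of $z_r$ onto $\mathcal S_r\ominus\mathcal K_r$ is therefore at most
$$\frac{\dim\mathcal S^0}{D_r-\dim\mathcal S^0}.$$
The numerator depends only on earlier dimensions, so we can choose $D_1,D_2,\dots$ large in turn.

Apply Markov's inequality and a finite union bound. With probability at least $3/4$, the states in the lemma are generic, and so are all states $\pi(H/4,y_{l'})$ at all queries.

At a query $(i,l,w)$, a non-open path $p$ ending at $l\in L_i$ also has $p^-$ non-open. By (8), its summand in (5) vanishes near the query. Hence the ideal and real runs coincide on this event. ∎

**Lemma 5** (Fingerprinting). *Let $x$ be a generic state of a chain $l$ of level $j$, with $|\sigma_r^*-\frac12|\le\eta$ for all $r$. Then at least $n\rho_{j+1}/9$ clients have $|\nu_{i,(l),r}|\ge\theta_0$ for some $r$.*

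*Proof.* Fix $r$ and write $\nu_i=\nu_{i,(l),r}$. The projection of $z_r$ onto $\mathcal K_r$ has the form
$$\sum_i(U_r+M_jN_{i,r})\,\mathbf a_i+\sum_{i,p}(\eta N_{i,p^-,r}+N_{i,p,r})\,\mathbf a_{i,p},\qquad\mathbf a_i\in\operatorname{range}G_{i,r}.$$
Its component along $N_{i,p,r}$ is $\mathbf a_{i,p}$ plus $\eta$ times a sum of at most $B$ other such coefficients. That component has norm at most $1$, so $\max\|\mathbf a_{i,p}\|\le2$. By genericity,
$$N_{i,r}^\top z_r=M_j\mathbf a_i+O(\eta),\qquad U_r^\top z_r=\sum_i\mathbf a_i+O(\iota).$$
Taking inner products with $\psi_r$ gives
$$|\nu_i|\le2\sqrt{g_{i,r}}+O(\eta),\qquad\sum_i\nu_i=M_j\sigma_r^*+o(1).\tag{9}$$

Let $\mathcal B_r=\{i:|\nu_i|\ge\theta_0\}$. Since $n\theta_0\le1/M$, we have $\sum_{i\in\mathcal B_r}\nu_i\ge M_j/3$. Also $\sum_i\nu_i^2\le1$. By Cauchy–Schwarz, $|\mathcal B_r|\ge M_j^2/9$.

Now take $i\in\mathcal B_r$. If $g_{i,r}\le1-M^{-20}$, then $g_{i,r+1}\le e^{-M^7}$ by (3). Otherwise
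$$\sigma_{i,r}=\sigma_r^*+M_j\nu_i+O(M^{-9}),$$
so $|\sigma_{i,r}-\frac12|\ge2\eta$, and (3) gives the same bound. Since $g_{i,r}$ is nonincreasing in $r$, (9) excludes $i$ from every later $\mathcal B_{r'}$. The $T$ sets are thus disjoint, and (2) finishes the proof. ∎

Next we show that the clients who have not disclosed a chain agree about it. Holding $\psi_r$ fixed, define
$$p_r(\xi)=\big(\langle U_r\psi_r,z(\xi)\rangle-\tfrac12\big)^2+(\|\xi\|-1)_+^2,$$
$$P^*=\sum_ra_r^2p_r(\xi_r),\qquad e=\big(a_r\nabla p_r(\xi_r)\big)_r .$$

**Lemma 6.** *We have $cP^*\le\|e\|^2\le CP^*$. At a generic state of chain $l$, uniformly over $i$ with $l\notin L_i$,*
$$|P_i-P^*|+\big|\langle\nabla P_i,e\rangle-\|e\|^2\big|=o(P^*+e^{-2H}).$$

*Proof.* Put $\mathbf u=U_r\psi_r$, $A_1=\langle\mathbf u,z(\xi)\rangle-\frac12$, $A_2=(\|\xi\|-1)_+$ and $\hat\xi=\xi/\|\xi\|$. Then
$$\tfrac12\nabla p_r=A_1\,Dz\,\mathbf u+A_2\hat\xi,\qquad Dz=(1+\|\xi\|^2)^{-1/2}(\mathrm{Id}-zz^\top).$$
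The upper bound on $\|e\|^2$ is immediate. For the lower bound we show $\|\nabla p_r\|\ge c(|A_1|+A_2)$.

If $\|\xi\|\le1$, then $A_2=0$ and $Dz\succeq\frac13$. If $\|\xi\|\ge3$, the second term dominates. In between, $Dz\succeq c$, and the two terms have nonnegative inner product unless $A_1<0<\langle\mathbf u,\hat\xi\rangle$. In that last case $\langle\mathbf u,\hat\xi\rangle<1/\sqrt2$. The component orthogonal to $\hat\xi$ is then at least $c|A_1|$, and the radial component is at least $A_2-|A_1|$. This proves the first claim.

Let $r_*$ be the first $r$ with $|\sigma_r^*-\frac12|>\eta/4$, or $T$ if there is none. By (3), (8) and induction, for $r\le r_*$,
$$1-g_{i,r}\le(2m)^re^{-M^7}\le\iota^2,\qquad\sigma_{i,r}=\sigma_r^*+O(M\iota).$$
The vector $Dz\,e_r$ is a combination of $\mathbf u$ and $z_r$ with coefficients $O(\sqrt{P^*})$. So (6) and (8) give, for these $r$,
$$D\Delta_{i,r}[e]=\langle\mathbf u,Dz\,e_r\rangle+O(M^{-18}\sqrt{P^*}).$$

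If $r_*<T$, then $\sqrt{P^*}\ge a_{r_*}\eta/4$. Hence the absolute values of $\Delta_{i,r}$ and $a_r(\sigma_r^*-\frac12)$, summed over $r>r_*$, are $O(M^{-39}\sqrt{P^*})$. The corresponding derivatives along $e$ are $O(M\sqrt{P^*})$.

Now compare $P_i$ with $P^*$, and $\langle\nabla P_i,e\rangle$ with $\|e\|^2=\sum_r\langle a_r\nabla p_r,e_r\rangle$, term by term. The hinge terms coincide, and the estimates above bound all other differences. ∎

For the next two lemmas, fix a point with $\|\nabla f\|\le\delta\le1$. Define
$$J_l=\frac{\Gamma(y-\Theta_l)}{\sqrt{1+\|y-\Theta_l\|^2}},\qquad\text{and for a chain of level $j$,}\quad\lambda=\frac{\Lambda\gamma(s)}{n\rho_j}\sum_i\tau_{i,l}.$$

**Lemma 7.** *Every chain has $\lambda\le4.5$. If $\sum_i\tau_{i,l}\gtrsim n\rho_j$, then also $\lambda\ge1.5$. Every layer of level $j$ has $\|J_l\|=O(H_j\Lambda)$ and $\|y-\Theta_l\|=O(\Lambda^{-2})$.*

*Proof.* For a chain, put $Z=\frac{\Lambda}{n\rho_j}\sum_i\tau_{i,l}F_i$. Then
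$$\partial_sf=(1-\gamma)(8H-\gamma Z)-\gamma H,\qquad|\partial_sf|\le R\delta=o(H).$$
If $\gamma<\frac12$, this forces $6H\le\gamma Z\le9H$. If $\gamma\ge\frac12$, it forces $\gamma Z\le8H$. In that case $\sum_i\tau_{i,l}\gtrsim n\rho_j$ would give $Z\ge12H$, and so $\gamma Z\ge6H$. Since $F_i\in[2H,4H]$, the claims about $\lambda$ follow.

By (7), $\gamma Z\le9H$ and $\|\nabla_yF_i\|=O(H)$, the averaged private term has $y$-gradient $O(H_j\Lambda)$. At layer $\star$ the same bound follows from (7) alone. The sum of this gradient and $J_l$ has norm at most $R\delta$. This bounds $J_l$, and $\Gamma=H_0\Lambda^3$ gives the last claim. ∎

**Lemma 8** (No early stationary points). *There are absolute constants $c_0,\kappa,\delta_0>0$ such that the following holds for $\delta\le\delta_0$. Let $l$ be a chain of level $j$ whose state $x=\pi(t,u)$ is generic if it is defined. Suppose that*
$$\sum_i\tau_{i,l}\gtrsim n\rho_j,\qquad\sum_{i:\,l\in L_i}\tau_{i,l}\le c_0\sum_i\tau_{i,l}.$$
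*Then $\Theta_l^{\rm rec}=E(H/4,x)$, and $|\sigma_r^*(x)-\frac12|\le\eta$ for all $r$.*

*Proof.* We take $c_0\le0.01$ and $\kappa$ small, and then $\delta_0$ small relative to $\kappa$. There are three zones.

*The wall, $2q_0\le q\le3q_0$.* In the direction $u-E(t,x)$, both $t$ and $\pi$ have derivative zero. The wall has unit-direction derivative at least $c\Gamma$. By Lemma 7, all other terms contribute $O(H_0\Lambda)=o(\Gamma)$. This contradicts stationarity.

*The outside, $q>3q_0$.* The features of the chain vanish locally. By Lemma 7 the blocks $y_k$ are near $0$, so each $W_i$ vanishes locally. The dependence of $f$ on $(t,u)$ is then
$$b(t)+\Gamma\operatorname{wall}(q)+\kappa\sqrt{1+\|u\|^2}.$$
For $t\ge1$, its gradient has norm at least $c\tanh1-\kappa$, by (4) inside $\Omega$ and directly outside. For $t\le1$ the embedding is linear, and the radial derivative in $u$ is at least $c\kappa$. Both bounds exceed $\delta_0$.

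*The inside, $q<2q_0$.* If $\phi_k(t/R)\ne0$, then $y_k$ is within $o(1)$ of $E(t_k,\bar x)$. So $\pi(t_k,y_k)$ is within $o(\varepsilon_{t_k})$ of $\bar x$. Since $\sqrt{\operatorname{sat}(P_i)}$ is $CM$-Lipschitz, this displacement changes $h_i(t_k,\cdot)$ by $O(\Lambda)$.

For these $k$ we also have $|h_i(t,x)-h_i(t_k,x)|\le8R$. Moreover $h_i\le8R+1$ when $t\le4R$. Thus $|h_i-W_i|<20R$, and locally
$$F_i=2H+h_i(t,\pi).$$

In particular, the private terms do not depend locally on the checkpoint blocks. So those blocks of $J_l$ have total norm at most $R\delta$. The checkpoints satisfy $\|\partial_t\Theta\|+\varepsilon_t\|D_x\Theta\|\le C/R$, and the record satisfies the same bound with $C/H_j$. The record is copied only at higher levels, where $\|J\|=O(H_{j+1}\Lambda)=o(H_j)$.

Let $\mu_i$ be probability weights proportional to $\tau_{i,l}$. They satisfy $\mu_i=O(1/(n\rho_j))\le M_j^{-2}$. Put
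$$V(t,x)=b_0(t)+\lambda\sum_i\mu_ih_i(t,x).$$
Inequality (4) and the preceding bounds give
$$|\partial_tV|+\varepsilon_t\|\nabla_xV\|\le C(\kappa+\delta)+o(1)\le0.1.\tag{10}$$

Put $\vartheta=e^{-2t}/\omega_t^2$ and $\varrho_i=\operatorname{sat}(P_i)/(\omega_t^2+\operatorname{sat}(P_i))$. Then
$$\partial_tV=1-2\vartheta\Big(1-\lambda\sum_i\mu_i\varrho_i\Big).$$
As $\lambda\in[1.5,4.5]$, (10) gives $\sum_i\mu_i\varrho_i\le0.367$. If $t\le H-2$, then $\vartheta\ge0.98$, so also $\sum_i\mu_i\varrho_i\ge0.09$.

Call client $i$ *undisclosed* if $l\notin L_i$. These clients have total weight at least $0.99$. Therefore:

- (a) some undisclosed client has $\operatorname{sat}(P_i)\le0.6\,\omega_t^2$;
- (b) if $t\le H-2$, some undisclosed client has $P_i\ge0.08\,\omega_t^2$.

Suppose first that $t\le1$. Since $P_i\le\|x\|^2+o(1)$, (b) gives $\|x\|\ge0.05$. For every $i$, the hinge terms contribute at least $\|x\|^2$ to $\langle\nabla P_i,x\rangle$, and the others contribute $o(\|x\|)$. Hence $\langle\nabla P_i,x\rangle\ge0$. The embedding is linear and all features vanish here, so the radial derivative of $f$ in $x$ is at least $c\kappa$. This is a contradiction.

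Thus $t>1$. By (a) and Lemma 6, $P^*\le0.7\,\omega_t^2$, and every undisclosed client has $P_i<\frac14$.

Suppose next that $t\le H-2$. By (b) and Lemma 6, $c\,\omega_t\le\|e\|\le C\omega_t$, and every undisclosed client has $\langle\nabla_xh_i,e\rangle\ge c$. For the other clients,
$$|\langle\nabla_xh_i,e\rangle|\le\frac{C|\langle\nabla P_i,e\rangle|}{\omega_t\sqrt{P_i}}.$$
By Cauchy–Schwarz and Lemma 2, their total weighted contribution is at most $C\sqrt{c_0}$. For small $c_0$ we obtain $\varepsilon_t\|\nabla_xV\|\ge c$. This contradicts (10) for small $\kappa$ and $\delta_0$.

Hence $t>H-2$ and $P^*\le Ce^{-2H}$. Then $\|x\|<1$, and the ramp equals $1$. Finally, $|\sigma_r^*-\frac12|\le Ce^{-H}/a_T\le\eta$, because $H\ge M\Lambda^2$. ∎

**Completing the proof.** Work on the event of Lemma 4, and suppose that $\|\nabla f(\hat w)\|\le\delta\le\delta_0$.

For a chain $l'$, put $\varpi_{l'}=\varpi(\Theta^{\rm rec}_{l'})$. If $\varpi_{l'}>0$, put $x_{l'}=\pi(H/4,\Theta_{l'}^{\rm rec})$. Say that client $i$ is *$k$-marked in $l'$* if $|\nu_{i,p,r}(x_{l'})|\ge\theta_k$ for some $r$ and some path $p$ from $l'$ to level $k$. Define
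$$\mathcal M_k=\sum_{l'}\varpi_{l'}\,\#\{i:\ i\text{ is $k$-marked in }l'\}.$$
We claim that
$$\mathcal M_k\gtrsim n\rho_{k+1}\qquad(0\le k<v).\tag{11}$$

We first compare the triggers of different layers at level $k\ge1$. Let $d^*_{i,l'}$ be (5), evaluated at $x_{l'}$, with the terms $\nu_{i,p,r}/\eta$ removed. It is the same for all layers of level $k$. It is at least $\frac12$ if $i$ is $(k-1)$-marked in $l'$. Put
$$\tau_i^*=\sum_{l'}\varpi_{l'}d^*_{i,l'},\qquad S=\sum_i\tau_i^*\ge\tfrac12\mathcal M_{k-1}.$$

By Lemma 7, $\varpi(y_{l'})+M^{-10}$ is within a factor $2$ of $\varpi_{l'}+M^{-10}$. When $\varpi_{l'}>0$, the state decoded from $y_{l'}$ is within $Ce^{-M\Lambda^2/4}$ of $x_{l'}$. If $i$ is not $k$-marked in $l'$, the value of $d_{i,l,l'}$ at that state therefore differs from $d^*_{i,l'}$ by
$$O\big(T\theta_k/(\eta\theta_{k-1})\big)=O(M^{-9}).$$
Consequently there are $\operatorname{err}_i\ge0$ such that, for every layer $l$ of level $k$,
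$$\tfrac12\tau_i^*-\operatorname{err}_i\le\tau_{i,l}\le2\tau_i^*+\operatorname{err}_i,\qquad\sum_i\operatorname{err}_i\le2\mathcal M_k+1.\tag{12}$$
For $k=0$, (12) holds with $\tau_i^*=1$ and $S=|I|$.

We now prove (11) by induction on $k$. The induction hypothesis, or $S=|I|$ when $k=0$, gives $S\gtrsim n\rho_k$. If $2\mathcal M_k+1>c_0S/8$, then (11) holds at once.

Otherwise, we use that each client discloses at most $v$ of the $B$ chains of level $k$. Some chain $l$ of that level therefore has
$$\sum_{i:\,l\in L_i}\tau_i^*\le\frac{vS}B\le\frac{c_0S}{16}.$$
By (12),
$$\sum_i\tau_{i,l}\ge\frac S4,\qquad\sum_{i:\,l\in L_i}\tau_{i,l}\le\frac{c_0S}4.$$
Lemma 8 applies to $l$ and gives $\varpi_l=1-M^{-10}$. Lemma 5 then yields at least $n\rho_{k+1}/9$ clients that are $k$-marked in $l$. This proves (11).

No path to $\star$ is open, so (8) gives $\mathcal M_v=0$. By (11) and (12),
$$\bar\tau:=\frac1n\sum_i\tau_{i,\star}\gtrsim\rho_v=\frac1M .$$
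In layer $\star$,
$$\partial_sf=\beta M\bar\tau\operatorname{sech}^2s+\tanh s .$$
If $\beta s\ge0$, the two terms do not cancel, so $|\partial_sf|$ is at least a positive constant depending only on $v$. Fix $\delta\le\delta_0$ below that constant.

On the event of Lemma 4, $\|\nabla f(\hat w)\|\le\delta$ thus implies $\beta s<0$ at $\hat w'$. Since $\hat w'$ is independent of $\beta$, the latter has probability at most $\frac12$. Hence
$$\Pr\big(\|\nabla f(\hat w)\|>\delta\big)\ge\tfrac14 .$$
Some fixed instance therefore has $\mathbb E\|\nabla f(\hat w)\|\ge\delta/4$. Dividing by the factor in Lemma 3 gives
$$\mathcal E_v(n,L)\ge\frac{1}{\tilde O(M)}\ge n^{-\alpha_v}(\log n)^{-C_v}.\qquad∎$$
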